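\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Smoothed Linear Convergence of Damped RC-ALADIN and Consensus ADMM for Arbitrary Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Reduced Consensus Augmented Lagrangian Alternating Direction Inexact Newton (RC-ALADIN) method when the local costs are not both smooth and strongly convex. A linear rate can then fail. We show that a random perturbation of the costs restores it, with polynomial constants.
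Let arbitrary closed proper convex costs be shifted and tilted by Gaussian vectors of scale $\sigma$. Count only the outcomes that have a primal-dual solution within distance $R$ of the starting point, and put $K=R\sqrt d/\sigma$, where $d$ is at most the total number of variables.
With exact averaging and any fixed damping, which includes consensus ADMM, the expected number of iterations needed for an optimality residual $\varepsilon$ is $O((1+K)^2\log(2R/\varepsilon))$.
If the costs are either smooth or strongly convex, with modulus in a fixed ratio to the penalty parameter, it is $O((1+K)\log(2R/\varepsilon))$.
For two nodes and small $\sigma$ and $\varepsilon$, the second bound is attained in every dimension and the first is attained in the plane.
With sufficiently fine quantized averaging over a directed graph, convergence is linear up to an error proportional to the quantization level, outside an event of small probability.
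The first bound also holds for the proximal point method on any randomly perturbed maximal monotone operator on $\R^d$.
\end{abstract}

\section{Introduction}

Splitting methods are a standard tool for decentralized optimization in control, learning and power systems. Each node solves a small problem that involves only its own cost, and the network averages the results. When bandwidth is limited, every iteration is expensive. It then matters whether accuracy $\varepsilon$ takes about $\log(1/\varepsilon)$ iterations or a power of $1/\varepsilon$.

The first behavior, a linear rate, is guaranteed when the costs are both smooth and strongly convex. Constraints, $\ell_1$ penalties and robust losses remove one of these properties or both. In this paper we study the linear rate for such costs.

\noindent\textbf{Existing Literature.}
RC-ALADIN was introduced in \cite{DuWang}. Du, Johansson and Rikos \cite{DJR} decentralized it over directed graphs with quantized messages. They state a global linear rate, up to a quantization error, under either of two hypotheses: strong convexity with smoothness of unspecified modulus, or convexity with Lipschitz gradients. The centralized linear rate in the later work \cite{DWJR} assumes both strong convexity and Lipschitz gradients. As Section~\ref{sec:examples} shows, one of the two properties alone does not suffice in the worst case.

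RC-ALADIN is a Peaceman--Rachford iteration, and its version with half steps is equivalent to the Alternating Direction Method of Multipliers (ADMM) for consensus \cite{LM,EB}. Linear rates for these methods are known under smoothness with strong convexity \cite{LM,GB,DY}, under error bounds \cite{vT}, and locally under partial smoothness \cite{LFP}. It is also known that linear convergence is typical in a qualitative sense. Monotone operators are differentiable almost everywhere \cite{Mignot}, and differentiability of the inverse at the origin gives the proximal point method a linear rate \cite{Rock}; see also \cite{DL}. This argument bounds neither the rate nor the time at which it sets in.

Smoothed analysis \cite{ST} makes such statements quantitative by bounding the running time on a random perturbation of a worst-case input. It has been carried out for the condition number of linear programs \cite{DST} and, with high probability, for gradient methods in matrix games \cite{AS}. Both works perturb the data matrix. A high-probability bound for a restarted primal-dual method on random linear programs is given in \cite{Xiong}. These results rely on polyhedral structure. We know of no smoothed bound for splitting methods on general convex costs that is polynomial in the dimension and logarithmic in the accuracy.

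\noindent\textbf{Main Contributions.}
We prove such a bound. The costs are perturbed only by Gaussian translations and linear terms of scale $\sigma$, which add no curvature and remove no kinks. All bounds count the outcomes that have a primal-dual solution within distance $R$ of the starting point. We write $K=R\sqrt d/\sigma$, where $d$ is at most the total number of variables.

\noindent\textbf{A.} For arbitrary closed proper convex costs, damped RC-ALADIN with exact averaging reaches residual $\varepsilon$ in $O((1+K)^2\log(2R/\varepsilon))$ expected iterations. Smoothness alone, or strong convexity alone, replaces $(1+K)^2$ by $1+K$. The constants depend only on the damping and, in the last two cases, on the ratio of the modulus to the penalty (Theorem~\ref{thm:main}). For two nodes and small $\sigma,\varepsilon$, the improved bound is tight in every dimension and the general bound is tight in the plane (Theorem~\ref{thm:lower}).

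\noindent\textbf{B.} With a sufficiently small quantization level $\Delta$, the iterates converge linearly to an $O(\Delta)$ neighborhood of the solution, outside an event of probability $\delta$. The constants are polynomial in $K/\delta$ and the problem size (Theorem~\ref{thm:quant}). For strongly convex costs this covers the undamped algorithm of \cite{DJR}, even without differentiability.

\noindent\textbf{C.} The general bound extends to the proximal point method for every maximal monotone operator on $\R^d$ with an additive Gaussian perturbation, and to the primal-dual hybrid gradient method (Corollary~\ref{cor:ppa}). It therefore applies to linear and semidefinite programs in which only the cost vector and the right-hand side are perturbed.

\section{Notation and Preliminaries}\label{sec:notation}

\textbf{Notation.}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The value of $u$ at iteration $k$ is $u^{[k]}$. The indicator of an event $\Omega$ is $\mathbf 1_\Omega$, and $\diam\emptyset=0$. The convex conjugate of $h$ is $h^*$. A function is $L$-smooth if it has an $L$-Lipschitz gradient. In $(\R^n)^N$, the consensus subspace is $\C=\{x: x_1=\dots=x_N\}$, and $\Pi,\Pi^\perp$ are the orthogonal projections onto $\C,\C^\perp$.

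\textbf{Graph Theory and Quantization.}
The $N\ge2$ nodes form a strongly connected directed graph. The graph enters only through an \emph{averaging routine of level $\Delta$}. Given one vector per node, this routine returns to every node a vector within $2\Delta$ of the average in each coordinate. The finite-time quantized protocol of \cite[Algorithm~2 and Lemma~1]{DJR}, in which nodes know the diameter, is such a routine. Level $\Delta=0$ means exact averaging.

\textbf{Monotone Operators.}
A set-valued map $A$ on $\R^d$ is monotone if $\ip{e-e'}{w-w'}\ge0$ whenever $e\in A(w)$ and $e'\in A(w')$. We use the following standard facts \cite{BC}.
\begin{itemize}
\item A monotone $A$ is maximal if and only if every $u$ can be written as $u=w+e$ with $e\in A(w)$ (Minty). This decomposition is unique.
\item A maximal monotone operator and its inverse have closed graphs and convex values. If the domain is bounded, the operator is surjective.
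\item Adding the normal cone of a closed ball preserves maximality if the open ball meets the domain.
\end{itemize}
For maximal monotone $A$ and $\theta\in(0,1]$, the relaxed proximal point map is
\begin{equation}\label{eq:T}
T(u)=u-2\theta e,\qquad u=w+e,\quad e\in A(w).
\end{equation}
For two points $u,u'$ we have $\|w-w'\|^2+\|e-e'\|^2\le\|u-u'\|^2$, and expanding the square gives
\begin{equation}\label{eq:fejer}
\begin{split}
&\|u-u'\|^2-\|T(u)-T(u')\|^2\\
&\quad=4\theta\ip{e-e'}{w-w'}+4\theta(1-\theta)\|e-e'\|^2 .
\end{split}
\end{equation}
Thus $T$ is nonexpansive. Along an orbit of $T$, the residual $\|e^{[k]}\|$ and the distance to any zero of $A$ are nonincreasing.

\textbf{The Wills Functional.}
For a bounded set $S\subset\R^d$, let
\begin{equation}\label{eq:wills}
W(S)=(2\pi)^{-d/2}\int_{\R^d}\exp\big(-\tfrac12\dist(v,S)^2\big)\,dv ,
\end{equation}
with $W(\emptyset)=0$. Up to scaling, this is Hadwiger's integral form of the Wills functional \cite{Hadwiger}. See \cite{Mourtada} for its use on nonconvex sets. It is translation invariant and increases with $S$.

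\section{Problem Formulation}\label{sec:problem}

Each node $i$ has a nominal cost $f_i:\R^n\to\R\cup\{+\infty\}$ that is closed, proper and convex. Fix a penalty parameter $\rho>0$. The cost that the node actually holds is
\begin{equation}\label{eq:pert}
\tilde f_i(x)=f_i(x-a_i)+\rho\, b_i^\top x ,
\end{equation}
where $a_i\in\R^n$ is a \emph{shift} and $b_i\in\R^n$ is a \emph{tilt}. The factor $\rho$ gives both the same units. They are drawn once, before the algorithm starts. The nodes must solve
\begin{equation}\label{eq:problem}
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N\tilde f_i(x_i)\quad\text{s.t. } x_i=z\ \ \forall i .
\end{equation}
A \emph{primal-dual solution} is a pair $(z^*,\lambda^*)$ with $-\lambda_i^*\in\partial\tilde f_i(z^*)$ and $\sum_i\lambda_i^*=0$. For local points $x_i$ and subgradients $g_i\in\partial\tilde f_i(x_i)$, with averages $\bar x$ and $\bar g$, the \emph{residual} is
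\begin{equation}\label{eq:residual}
\Big(\sum_{i=1}^N\|x_i-\bar x\|^2+\frac N{\rho^2}\|\bar g\|^2\Big)^{1/2}.
\end{equation}
It vanishes exactly at primal-dual solutions. We seek bounds that hold uniformly over the nominal costs.

\section{Preliminaries of RC-ALADIN}\label{sec:aladin}

Given estimates $\hat z_i,\hat\lambda_i$, one step of RC-ALADIN \cite{DuWang,DJR} computes
\begin{subequations}\label{eq:rc}
\begin{align}
x_i&=\argmin_x\ \tilde f_i(x)+\hat\lambda_i^\top x+\tfrac\rho2\|x-\hat z_i\|^2,\label{eq:rcx}\\
g_i&=\rho(\hat z_i-x_i)-\hat\lambda_i,\label{eq:rcg}\\
z_i^+&=\tfrac1N\textstyle\sum_{j}(x_j-g_j/\rho),\label{eq:rcz}\\
\lambda_i^+&=\rho(x_i-z_i^+)-g_i .\label{eq:rcl}
\end{align}
\end{subequations}
The step depends on the estimates only through the state
\[
u_i=\hat z_i-\hat\lambda_i/\rho .
\]
We identify a primal-dual solution with the vector $u^*$ given by $u_i^*=z^*-\lambda_i^*/\rho$. When the $\hat z_i$ agree and $\sum_i\hat\lambda_i=0$, the quantity $\rho\|u-u^*\|^2$ is the Lyapunov function of \cite{DJR}.

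Put $h(x)=\rho^{-1}\sum_i\tilde f_i(x_i)$ and $y=g/\rho$. Then \eqref{eq:rcx} and \eqref{eq:rcg} say that $u=x+y$ with $y\in\partial h(x)$. Define
\begin{equation}\label{eq:we}
w=\Pi x+\Pi^\perp y,\qquad e=\Pi y+\Pi^\perp x .
\end{equation}
The residual \eqref{eq:residual} equals $\|e\|$. Let $A$ be the operator whose graph consists of all pairs $(w,e)$ with $y\in\partial h(x)$. This is Spingarn's partial inverse \cite{Spingarn}. We write $h_0,A_0$ for $h,A$ when $a=b=0$.

\section{Damped RC-ALADIN on Perturbed Problems}\label{sec:main}

We first specify the perturbation. Below, ``Gaussian'' means that all coordinates are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

\begin{assumption}\label{ass:cases}
One of the following cases holds.
\begin{itemize}
\item \textbf{Case G} (general). The vectors $a$ and $b$ are independent and Gaussian. Put $d=Nn$.
\item \textbf{Case S} (smooth). Every $f_i$ is $L$-smooth, $a=0$, and $b$ is Gaussian. Put $d=n$ and $\Lambda=L/\rho$.
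\item \textbf{Case SC} (strongly convex). Every $f_i$ is $\mu$-strongly convex, $b=0$, and $a$ is Gaussian. Put $d=(N-1)n$ and $\Lambda=\rho/\mu$.
\end{itemize}
\end{assumption}

Cases SC and S contain the two classes of costs considered in \cite{DJR}. Case SC does not require differentiability, and Case G allows arbitrary closed convex constraints at every node.

\subsection{Algorithm Development}

We analyze Algorithm~\ref{alg}. For $\theta=1$ it is the algorithm of \cite{DJR}. For $\theta=1/2$ and $\Delta=0$ it is the Douglas--Rachford form of consensus ADMM.

\begin{algorithm}[h]
\caption{Damped Quantized Decentralized RC-ALADIN}\label{alg}
\textbf{Input.} Penalty $\rho>0$, damping $\theta\in(0,1]$, level $\Delta\ge0$.\\
\textbf{Initialization.} Each node picks $\hat z_i,\hat\lambda_i$, fixed before the perturbation is drawn.\\
\textbf{Iteration.} Each node $i$ repeats:
\begin{enumerate}
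\item Compute $x_i$ and $g_i$ by \eqref{eq:rcx} and \eqref{eq:rcg}.
\item Obtain $z_i^+$ by running the averaging routine of level $\Delta$ on $x_i-g_i/\rho$.
\item Compute $\lambda_i^+$ by \eqref{eq:rcl}.
\item Replace $(\hat z_i,\hat\lambda_i)$ by $(1-\theta)(\hat z_i,\hat\lambda_i)+\theta(z_i^+,\lambda_i^+)$.
\end{enumerate}
\textbf{Output.} The local points $x_i$.
\end{algorithm}

For $R>0$, let $\Omega_R$ be the event that \eqref{eq:problem} has a primal-dual solution with $\|u^*-u^{[0]}\|\le R$. Set
\begin{equation}\label{eq:K}
K=\frac{R\sqrt d}{\sigma},\qquad k_\varepsilon=\inf\{k\ge0:\|e^{[k]}\|\le\varepsilon\}.
\end{equation}

\noindent\textbf{Comparison with Previous Works.}
The algorithm is a standard relaxation, and our contribution is its analysis. It uses no restarts or regularization, and it does not need to know $\sigma$, $R$, $L$ or $\mu$. The rates in \cite{LM,GB,DY,vT,LFP} depend on a regularity constant of the instance. We prove that the perturbation supplies such a constant, of polynomial size with high probability. That constant can have infinite mean, so the bound on the expected number of iterations needs a separate argument, which treats each scale of the residual on its own.

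\subsection{Convergence Analysis}

We begin with three lemmas. The first recalls the known link with the proximal point method \cite{Spingarn,EB} and identifies the effect of the perturbation.

\begin{lemma}\label{lem:reform}
The operator $A$ is maximal monotone, its zeros are the primal-dual solutions, and
\begin{equation}\label{eq:translate}
A(w)=A_0(w-\xi')+\xi,
\end{equation}
where $\xi=\Pi b+\Pi^\perp a$ and $\xi'=\Pi a+\Pi^\perp b$. With $T$ as in \eqref{eq:T}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:inexact}
\|u^{[k+1]}-T(u^{[k]})\|\le4\sqrt{Nn}\,\Delta .
\end{equation}
Replacing $(h,\C)$ by $(h^*,\C^\perp)$ exchanges $x$ and $y$ and leaves $A$ and $T$ unchanged.
\end{lemma}

\textit{Proof.}
By \eqref{eq:we}, $w+e=x+y$ and
\begin{equation}\label{eq:pairing}
\ip{e-e'}{w-w'}=\ip{y-y'}{x-x'}.
\end{equation}
Hence $A$ is maximal monotone, because $\partial h$ is. We have $e=0$ exactly when $x\in\C$ and $y\in\C^\perp$. The perturbation translates the graph of $\partial h_0$ by $(a,b)$, which gives \eqref{eq:translate}.

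By \eqref{eq:rcl}, $z_i^+-\lambda_i^+/\rho=2z_i^+-(x_i-y_i)$. With exact averaging these vectors stack to $(2\Pi-I)(x-y)=u-2e$, so step~4 produces $T(u)$. An averaging error changes each coordinate by at most $4\theta\Delta$. The last claim follows from the symmetry of \eqref{eq:we}. \hfill$\blacksquare$

The second lemma is the main geometric fact. After a random perturbation, the approximate solutions of any monotone inclusion form a small set.

\begin{lemma}\label{lem:core}
Let $M$ be maximal monotone on $\R^d$, let $B$ be an open ball of radius $R_0$, and let $\xi\sim\mathcal N(0,\sigma^2I)$. Put $K_0=R_0\sqrt d/\sigma$ and, for $r>0$,
\begin{gather*}
S_r=\{w\in B:\ \|y+\xi\|<r\text{ for some }y\in M(w)\},\\
\omega_r=\diam S_r,\qquad \kappa=\sup_{r>0}\omega_r/r .
\end{gather*}
Then, for all $r>0$ and $\tau>0$,
\begin{subequations}
\begin{align}
\E\, W\big(S_r/(K_0r)\big)&\le8,\label{eq:coreW}\\
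\E\,\omega_r&\le21K_0r,\label{eq:corediam}\\
\Prob(\kappa>\tau)&\le125K_0/\tau.\label{eq:coremax}
\end{align}
\end{subequations}
\end{lemma}

\textit{Proof.} See Appendix~\ref{app:core}. \hfill$\blacksquare$

The third lemma is deterministic. At each scale of the residual, an orbit is no more crowded than a planar grid, whatever the dimension.

\begin{lemma}\label{lem:orbit}
Let $u^{[k]}$ be an orbit of \eqref{eq:T} for any maximal monotone operator, with $\theta\in(0,1)$, and let
\[
I_r=\{k:\ r/2\le\|e^{[k]}\|<r\}.
\]
Let $\ell\ge r$. If $V\subset I_r$ is finite and $\|u^{[j]}-u^{[k]}\|\le\ell$ for all $j,k\in V$, then
\[
|V|\le\frac{85}{\theta(1-\theta)}\Big(\frac\ell r\Big)^2 .
\]
\end{lemma}

\textit{Proof.} See Appendix~\ref{app:orbit}. \hfill$\blacksquare$

By Lemma~\ref{lem:orbit}, an orbit that stays at residual $r$ for a long time must spread out. All of it consists of approximate solutions, so Lemma~\ref{lem:core} limits how far it can spread. This leads to our main result.

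\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:cases} hold, and run Algorithm~\ref{alg} with $\theta\in(0,1)$ and $\Delta=0$. There is an absolute constant $C$ such that the following holds for all $0<\varepsilon\le R$. In Case G,
\begin{equation}\label{eq:mainG}
\E[k_\varepsilon\mathbf 1_{\Omega_R}]\le\frac{C(1+K)^2}{\theta(1-\theta)}\log_2\frac{2R}\varepsilon .
\end{equation}
In Cases S and SC,
\begin{equation}\label{eq:mainS}
\E[k_\varepsilon\mathbf 1_{\Omega_R}]\le\frac{C(1+\Lambda)(1+K)}{\theta(1-\theta)}\log_2\frac{2R}\varepsilon .
\end{equation}
The residual stays at most $\varepsilon$ from iteration $k_\varepsilon$ on.
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:main}. \hfill$\blacksquare$

We next allow quantization and bound the distance to the solution.

\begin{theorem}\label{thm:quant}
Let Assumption~\ref{ass:cases} hold and let $\theta\in(0,1)$. In Case SC, $\theta=1$ is also allowed. For $R>0$ and $\delta\in(0,1)$, put
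\[
H=\begin{cases}C'(1+K/\delta)^2&\text{in Case G},\\ C'(1+K/\delta)&\text{in Cases S and SC},\end{cases}
\]
where $C'\ge1$ is a suitable constant that depends only on $\theta$ and, in Cases S and SC, on $\Lambda$. For every perturbation in $\Omega_R$, apart from a set of probability at most $\delta$, the primal-dual solution $u^*$ is unique, and Algorithm~\ref{alg} with any level $0\le\Delta\le R/(8H\sqrt{Nn})$ satisfies
\begin{equation}\label{eq:quant}
\|u^{[k]}-u^*\|\le\Big(1-\frac1H\Big)^{\lfloor k/2\rfloor}R+12H\sqrt{Nn}\,\Delta
\end{equation}
for all $k\ge0$. The same bound holds for $(\sum_i\|x_i^{[k]}-z^*\|^2)^{1/2}$.
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:quant}. \hfill$\blacksquare$

\begin{remark}
As usual in smoothed analysis, both theorems concern the solution of the perturbed problem. Some restriction such as $\Omega_R$ is needed, since that problem may be infeasible or unbounded. The restriction is mild when the nominal set of primal-dual solutions is nonempty and bounded. In that case $A_0^{-1}$ has nonempty, uniformly bounded values near the origin \cite[Ch.~12]{RW}. By \eqref{eq:translate}, there is then a fixed $R$ with $\Prob(\Omega_R)\to1$ as $\sigma\to0$.
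\end{remark}

\noindent\textbf{Beyond Consensus Problems.}
The proof of \eqref{eq:mainG} uses only monotonicity, so it applies to other methods. Consider
\begin{equation}\label{eq:saddle}
\min_p\max_q\ F(p)+q^\top Ep-G(q)+\xi_1^\top p-\xi_2^\top q ,
\end{equation}
where $F,G$ are closed, proper and convex, $E$ is a fixed matrix, and $v=(p,q)\in\R^d$. Its optimality condition is $0\in M(v)+\xi$, where $\xi=(\xi_1,\xi_2)$ and $M(v)=(\partial F(p)+E^\top q)\times(\partial G(q)-Ep)$. A conic program is the case in which $G$ is linear and $F$ is linear on a closed convex cone and $+\infty$ outside it.

\begin{corollary}\label{cor:ppa}
Let $\xi$ be a Gaussian vector in $\R^d$ with covariance at least $\sigma^2I$.

(i) Let $M$ be any maximal monotone operator. Iterate \eqref{eq:T} for $A=M+\xi$ with $\theta\in(0,1)$ from a fixed $u^{[0]}$. Then \eqref{eq:mainG} holds, with $\Omega_R$ the event that $A$ has a zero within distance $R$ of $u^{[0]}$. This event is certain if the domain of $M$ lies within that distance.

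(ii) Apply the primal-dual hybrid gradient method \cite{CP} to \eqref{eq:saddle} from a fixed $v^{[0]}$, with both stepsizes equal to $\tau$ and $\tau\|E\|\le1/2$. Let $k_\varepsilon$ be the first $k$ with $\dist(0,M(v^{[k+1]})+\xi)\le\varepsilon$. Let $\Omega_R$ be the event that a saddle point lies within distance $R$ of $v^{[0]}$. For $0<\varepsilon\le R/\tau$ and an absolute constant $C$,
\[
\E[k_\varepsilon\mathbf 1_{\Omega_R}]\le C\Big(1+\frac{R\sqrt d}{\tau\sigma}\Big)^2\log_2\frac{3R}{\tau\varepsilon}.
\]
\end{corollary}

\textit{Proof.} See Appendix~\ref{app:cor}. \hfill$\blacksquare$

\section{Analytical Examples}\label{sec:examples}

In this section we give examples that show the roles of the perturbation and the damping, and then prove lower bounds. Throughout, $\rho=1$ and $\Delta=0$.

\noindent\textbf{The Perturbation Is Needed.}
Let $N=2$, $n=1$ and $a=b=0$. Take $f_1=f_2=\chi$, where $\chi'(t)=t^3$ for $|t|\le1$ and $\chi'(t)=t$ otherwise. These costs are convex and $3$-smooth. From $u=(t,t)$ with small $t>0$, one step replaces $t$ by $t-2\theta s^3$, where $s+s^3=t$. The distance to the solution therefore decays like $k^{-1/2}$, and $k_\varepsilon$ has order $\varepsilon^{-2/3}$.

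The conjugate $\chi^*$ is strongly convex and continuously differentiable. With $f_1=f_2=\chi^*$ and $u=(t,-t)$, the same recursion results. So neither property alone gives a linear rate, for any $\theta\in(0,1]$.

\noindent\textbf{Damping Is Needed in Cases G and S.}
Let $N=3$, $n=1$, $f_1=f_2=0$ and $f_3(x)=x^2/2$. For every shift and tilt, $x_1-x_2=u_1-u_2-b_1+b_2$ and $e_1-e_2=x_1-x_2$. Each step thus multiplies $x_1-x_2$ by $1-2\theta$. For $\theta=1$ the two nodes almost surely keep a fixed positive distance forever.

\noindent\textbf{Lower Bounds.}
The polynomial dependence on $K$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $N=2$, $\rho=1$, $\Delta=0$, $\theta\in(0,1)$, $u^{[0]}=0$, $R\ge40\sigma\sqrt n$ and $0<\varepsilon<\sigma/(4n)$. For every $n$ there are nominal costs in Case S, and also in Case SC, with $\Lambda=1$ and
\[
\E[k_\varepsilon\mathbf 1_{\Omega_R}]\ge\frac K{72}\ln\frac{\sigma}{4n\varepsilon}.
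\]
For $n=2$ there are nominal costs in Case G with
\[
\E[k_\varepsilon\mathbf 1_{\Omega_R}]\ge\frac{K^2}{6400}\ln\frac\sigma\varepsilon .
\]
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:lower}. \hfill$\blacksquare$

For fixed $\theta$ and $\varepsilon\le\sigma^2/(32n^2R)$, these bounds match \eqref{eq:mainS} and \eqref{eq:mainG} up to constant factors.

\section{Conclusions and Future Directions}

In this paper, we gave a smoothed analysis of damped RC-ALADIN, including consensus ADMM, for arbitrary convex costs. After Gaussian shifts and tilts, and on the outcomes with a solution within distance $R$, the expected number of exact iterations is polynomial in $R\sqrt d/\sigma$ and logarithmic in the target residual. Smoothness or strong convexity lowers the degree of this polynomial from two to one. Outside an event of small probability, the linear rate survives sufficiently fine quantization, up to an error proportional to the level.

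Our lower bound for general costs is planar. We have not determined whether the factor $d$ in $K^2=R^2d/\sigma^2$ is necessary. The optimal dependence on the number of nodes also remains open.

\appendices

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Estimates related to \eqref{eq:corediam}, with constants that depend on the dimension, appear in \cite{AA,CDM}. Measuring a monotone graph through its Minty parametrization is the method of \cite{AA}. The use of Hopf's theorem for the heat semigroup in Step~4 follows \cite{SS}.

\emph{Step 1: setup.}
A point of $S_r$ remains in $S_r$ under small changes of $\xi$. Hence the three quantities in the lemma are lower semicontinuous in $\xi$, and so measurable.

Translate so that $B$ is centered at the origin, and write $\zeta=-\xi$. If $B$ misses the domain of $M$, then $S_r$ is empty. Otherwise, let $\bar M$ be $M$ plus the normal cone of the closure of $B$. It is maximal monotone and agrees with $M$ on $B$. Put
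\[
\bar S_r=\{w:\ \|y-\zeta\|<r\text{ for some }y\in\bar M(w)\}\supset S_r .
\]
The map $\bar M^{-1}$ has a closed graph, bounded range and nonempty convex values. It is therefore upper semicontinuous and maps connected sets to connected sets. Thus $\bar S_r$ is connected.

By Minty's theorem, each $v\in\R^d$ has a unique representation $v=y'+w'/K_0$ with $y'\in\bar M(w')$. The map $P(v)=y'$ is continuous, and
\begin{equation}\label{eq:displace}
\|P(v)-v\|\le R_0/K_0=\sigma/\sqrt d .
\end{equation}
Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$, and define
\[
F_t(\zeta)=\int\varphi_t(P(v)-\zeta)\,dv .
\]

\emph{Step 2: a lower bound on $F_t$.}
Take $w\in\bar S_r$ and $y\in\bar M(w)$ with $\|y-\zeta\|<r$. Let $v=y'+w'/K_0$ as above, and put $c=(w'-w)/K_0$. Monotonicity gives $\ip{y'}{c}\ge\ip{y}{c}$. Therefore
\begin{align*}
\|v-\zeta-w/K_0\|^2&=\|y'-\zeta+c\|^2\\
&\ge\|y'-\zeta\|^2+2\ip{y-\zeta}{c}+\|c\|^2\\
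&\ge\|P(v)-\zeta\|^2-r^2 .
\end{align*}
Take the infimum over $w$ and integrate over $v$. For $t\ge r$ this yields
\begin{equation}\label{eq:Flow}
F_t(\zeta)\ge\exp(-\tfrac12)\,W\big(\bar S_r/(K_0t)\big).
\end{equation}

Every bounded connected set $S$ satisfies
\begin{equation}\label{eq:Wdiam}
W(S)\ge\diam S/\sqrt{2\pi}.
\end{equation}
To see this, take two points of $S$. Every hyperplane that cuts the segment between them orthogonally contains a point of $S$. The integral of $\exp(-\frac12\dist(v,S)^2)$ over such a hyperplane is at least $(2\pi)^{(d-1)/2}$. Integrating along the segment gives \eqref{eq:Wdiam}.

\emph{Step 3: an upper bound on $\E F_t$.}
For $s>0$, let
\[
q_s(y)=(2\pi s^2)^{-d/2}\exp\big(d/2-\sqrt d\,\|y\|/s\big).
\]
Since $(\|y\|/s-\sqrt d)^2\ge0$, we have $q_s\ge\varphi_s$. Polar coordinates and Stirling's bounds give
\[
\int q_s=\frac{2\exp(d/2)\,\Gamma(d)}{(2d)^{d/2}\,\Gamma(d/2)}\le\sqrt2\exp(\tfrac1{12})<1.6 .
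\]
If $s\ge\sigma$, then \eqref{eq:displace} gives $q_s(P(v))\le\exp(1)\,q_s(v)$, so
\begin{equation}\label{eq:mass}
\int q_s(P(v))\,dv\le4.4 .
\end{equation}
With $s^2=\sigma^2+t^2$, Tonelli's theorem now gives
\[
\E F_t(\zeta)=\int\varphi_s(P(v))\,dv\le4.4 .
\]
By \eqref{eq:Flow} with $t=r$, we obtain $\E W(\bar S_r/(K_0r))\le8$. This implies \eqref{eq:coreW} and, by \eqref{eq:Wdiam}, also \eqref{eq:corediam}.

\emph{Step 4: all scales at once.}
We use Hopf's maximal inequality \cite[Sec.~1.6]{Krengel}. Let $Q$ be a positive linear operator that is a contraction on both $L^1$ and $L^\infty$ of a finite measure. For integrable $\nu\ge0$, put $\nu^*=\sup_{m\ge1}\frac1m\sum_{j=1}^{m}Q^{j-1}\nu$. Then the set $\{\nu^*>\alpha\}$ has measure at most $\|\nu\|_1/\alpha$.

Let $\beta=\sqrt d/\sigma$, $q=q_\sigma$ and $\eta>0$. For each $y$ there is a unit vector $c$ with $\|y+z\|\ge\|y\|+\ip cz$ for all $z$. Hence $\varphi_\eta*q\le\exp(\beta^2\eta^2/2)\,q$. It follows that
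\[
Q\nu=\exp(-\beta^2\eta^2/2)\,\varphi_\eta*\nu
\]
satisfies Hopf's hypotheses for the measure $q(y)\,dy$. Take $\nu=\exp(-\beta^2\eta^2/2)F_\eta$. By \eqref{eq:mass}, $\int\nu q\le4.4$. Moreover,
\[
Q^{j-1}\nu=\exp(-j\beta^2\eta^2/2)\,F_{\eta\sqrt j}.
\]

Let $\eta\le r\le1/(2\beta)$ and $m=2\lceil r^2/\eta^2\rceil$. For $m/2<j\le m$ we have $r\le\eta\sqrt j\le2r$, so $j\beta^2\eta^2\le1$. Keeping only these terms and using \eqref{eq:Flow} and \eqref{eq:Wdiam}, we get
\[
\nu^*(\zeta)\ge\frac{\omega_r}{4\exp(1)\sqrt{2\pi}\,K_0r}\ge\frac{\omega_r}{28K_0r}.
\]
Since $\varphi_\sigma\le q$, the probability that $\omega_r/r>\tau$ for some $r\in[\eta,1/(2\beta)]$ is at most $4.4\cdot28K_0/\tau\le125K_0/\tau$. Now let $\eta\to0$.

For $r>1/(2\beta)$ we have $\omega_r/r\le4\beta R_0=4K_0$. These scales do not matter when $\tau\ge4K_0$, and \eqref{eq:coremax} is trivial when $\tau<4K_0$.

\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

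Assume $V\ne\emptyset$, and put $p_0=\lceil4\ell/(\theta r)\rceil\le5\ell/(\theta r)$. Let $t_1=\min V$, and let $t_{i+1}$ be the least element of $V$ that is at least $t_i+p_0$. This selects times $t_1<\dots<t_J$, and $|V|\le Jp_0$. It suffices to prove
\begin{equation}\label{eq:J}
J-1\le\frac{16\ell}{(1-\theta)r},
\end{equation}
since then $J\le17\ell/((1-\theta)r)$. Assume $J\ge2$, and let $p=t_{i+1}-t_i\ge p_0$ be the smallest gap.

\emph{The residual must keep turning.}
Since $T^p$ is nonexpansive,
\begin{align*}
\|u^{[t_1+p]}-u^{[t_1]}\|&\le\|T^p(u^{[t_1]})-T^p(u^{[t_i]})\|\\
&\quad+\|u^{[t_{i+1}]}-u^{[t_1]}\|\le2\ell .
\end{align*}
Therefore $\|u^{[t+p]}-u^{[t]}\|\le2\ell$ for all $t\ge t_1$. By \eqref{eq:T},
\[
\Big\|\frac1p\sum_{j=0}^{p-1}e^{[t+j]}\Big\|\le\frac{\ell}{\theta p}\le\frac r4 .
\]
For $t_1\le t<t_J$ we have $\|e^{[t]}\|\ge r/2$. Jensen's inequality then gives
\begin{equation}\label{eq:turn}
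\frac1p\sum_{j=0}^{p-1}\|e^{[t]}-e^{[t+j]}\|^2\ge\frac{r^2}{16}.
\end{equation}

\emph{The total turning is limited.}
Put $c_j(t)=\|u^{[t+j]}-u^{[t]}\|$. This is nonincreasing in $t$, and $c_j(t_1)\le2\theta jr$. Both $\|u^{[t_1]}-u^{[t_J]}\|$ and $\|u^{[t_1+j]}-u^{[t_J+j]}\|$ are at most $\ell$, so $c_j(t_1)-c_j(t_J)\le2\ell$. Summing \eqref{eq:fejer} gives
\begin{align*}
4\theta(1-\theta)\sum_{t=t_1}^{t_J-1}\|e^{[t]}-e^{[t+j]}\|^2
&\le c_j(t_1)^2-c_j(t_J)^2\\
&\le8\theta\ell jr .
\end{align*}
Average over $0\le j<p$ and apply \eqref{eq:turn}. We obtain
\[
(t_J-t_1)\frac{r^2}{16}\le\frac{\ell pr}{1-\theta}.
\]
Since $t_J-t_1\ge(J-1)p$, this proves \eqref{eq:J}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The last claim of the theorem holds because the residual is nonincreasing. On $\Omega_R$, fix a zero $u^*$ with $\|u^*-u^{[0]}\|\le R$. Then $\|u^{[k]}-u^*\|$, $\|w^{[k]}-u^*\|$ and $\|e^{[k]}\|$ are at most $R$ for all $k$. By \eqref{eq:fejer}, $\sum_k\|e^{[k]}\|^2<\infty$, so every $I_r$ is finite. We always apply Lemma~\ref{lem:core} with $R_0=3R$ and $K_0=3K$.

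\emph{Case G.}
The map $(a,b)\mapsto(\xi',\xi)$ in Lemma~\ref{lem:reform} is orthogonal. Hence $\xi$ and $\xi'$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Condition on $\xi'$, and apply Lemma~\ref{lem:core} to $M=A_0(\cdot-\xi')$ with $B$ centered at $u^{[0]}$. On $\Omega_R$ we have $w^{[k]}\in S_r$ for every $k\in I_r$.

For any finite family of points $p_k$,
\begin{equation}\label{eq:bhat}
W(\{p_k\})\ge\sum_k\Big(\sum_j\exp\big(-\tfrac18\|p_j-p_k\|^2\big)\Big)^{-1}.
\end{equation}
This is a Bhattacharyya-type bound. To prove it, let $\phi_k$ be the density of $\mathcal N(p_k,I)$. A maximum is at least a weighted mean, so
\[
W(\{p_k\})=\int\max_k\phi_k\ge\sum_k\int\frac{\phi_k}{\sum_j\sqrt{\phi_j/\phi_k}} .
\]
Apply Jensen's inequality under $\phi_k$, and use $\int\sqrt{\phi_j\phi_k}=\exp(-\|p_j-p_k\|^2/8)$.

Take $p_k=w^{[k]}/(K_0r)$ for $k\in I_r$. Fix $k$ and an integer $i\ge1$. The states $u^{[j]}$ with $j\in I_r$ and $\|p_j-p_k\|\le i$ have pairwise distances at most $2iK_0r+2r\le2i(1+K_0)r$. By Lemma~\ref{lem:orbit}, the inner sum in \eqref{eq:bhat} is at most
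\[
\frac{340(1+K_0)^2}{\theta(1-\theta)}\sum_{i\ge1}i^2\exp\Big(-\frac{(i-1)^2}8\Big).
\]
The series converges. So for an absolute constant $C_1$,
\[
|I_r|\,\mathbf 1_{\Omega_R}\le\frac{C_1(1+K)^2}{\theta(1-\theta)}\,W\big(S_r/(K_0r)\big).
\]
On $\Omega_R$, every $k<k_\varepsilon$ lies in some $I_r$ with $r=2^j\varepsilon$ and $1\le j\le\log_2(2R/\varepsilon)$. Summing over $j$ and using \eqref{eq:coreW} proves \eqref{eq:mainG}.

\emph{Case S.}
Here $h$ is $\Lambda$-smooth. Apply Lemma~\ref{lem:core} in the $n$-dimensional space $\C$, with $M=\Pi\nabla h_0|_\C$, $\xi=\Pi b$, and $B$ centered at $\Pi u^{[0]}$. Write $u^*=x^*+y^*$ with $x^*\in\C$ and $y^*\in\C^\perp$. On $\C$, the function $\Phi=h-h(x^*)$ is nonnegative and has gradient $M+\xi$.

We claim that for $p\in\C$ with $\|p-x^*\|<2R$, and for all $r>0$,
\begin{equation}\label{eq:growth}
\|p-x^*\|\le\omega_r+\Phi(p)/r .
\end{equation}
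We use Ekeland's argument \cite{Ekeland}. For $0<r'<r$, let $p'$ minimize $\Phi+r'\|\cdot-p\|$ on $\C$. Then $\|p'-p\|\le\Phi(p)/r'$ and $\|\nabla\Phi(p')\|\le r'$. If $p'\ne p$, then $\nabla\Phi(p')$ is a positive multiple of $p-p'$, so monotonicity gives $\ip{p-p'}{p'-x^*}\ge0$. In either case $\|p'-x^*\|\le\|p-x^*\|$, and hence $p'\in B$. Both $p'$ and $x^*$ thus lie in $S_r$. Letting $r'\uparrow r$ proves \eqref{eq:growth}.

Now take any $u=x+y$ with $y=\nabla h(x)$ and $s=\|u-u^*\|\le R$. Put
\[
m=\ip{y-y^*}{x-x^*},\quad \D=m+\|e\|^2,\quad\gamma=2+\Lambda .
\]
By \eqref{eq:pairing}, $\D=\ip e{u-u^*}\le s^2$. By \eqref{eq:fejer},
\begin{equation}\label{eq:drop}
s^2-\|T(u)-u^*\|^2\ge4\theta(1-\theta)\D .
\end{equation}
Smoothness and convexity give $\|y-y^*\|^2\le\Lambda m$, and also
\begin{align*}
\Phi(\Pi x)&\le\ip y{\Pi x-x^*}+\tfrac\Lambda2\|\Pi^\perp x\|^2\\
&=m-\ip{y-y^*}{\Pi^\perp x}+\tfrac\Lambda2\|\Pi^\perp x\|^2\\
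&\le\tfrac32m+\Lambda\|e\|^2\le\gamma\D .
\end{align*}
We have $u-u^*=(\Pi x-x^*)+\Pi^\perp(y-y^*)+e$. The last two terms have total norm at most $\sqrt{\Lambda m}+\|e\|\le\sqrt{\gamma\D}\le r/4+\gamma\D/r$. With \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:key}
s\le\omega_r+r/4+2\gamma\D/r\qquad\text{for all }r>0 .
\end{equation}

Let $s_k,\D_k$ be these quantities along the orbit. For $k<k_\varepsilon$, put $r_k=4\gamma\D_k/s_k$. If $r/2<r_k\le r$, then \eqref{eq:key} and \eqref{eq:drop} give
\[
s_k\le2\omega_r+\frac r2,\qquad s_k-s_{k+1}\ge\frac{\theta(1-\theta)r}{4\gamma}.
\]
The sequence $s_k$ is nonnegative and nonincreasing. So the number of such $k$ is at most
\[
\frac{\gamma\,(8\omega_r/r+2)}{\theta(1-\theta)} .
\]
For $k<k_\varepsilon$ we have $4\gamma\varepsilon^2/R<r_k\le4\gamma R$. This range is covered by at most $2\log_2(2R/\varepsilon)$ of the deterministic scales $r=4\gamma R\,2^{-j}$, $j\ge0$. Summing over them and using \eqref{eq:corediam} proves \eqref{eq:mainS}.

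\emph{Case SC.}
Here $h^*(y)=h_0^*(y)+a^\top y$ is $\Lambda$-smooth. The argument for Case S used only that $\C$ is a subspace. By the last claim of Lemma~\ref{lem:reform}, it applies to $(h^*,\C^\perp)$ with $\xi=\Pi^\perp a$ and $d=(N-1)n$.

\section{Proof of Theorem~\ref{thm:quant}}\label{app:quant}

Apply Lemma~\ref{lem:core} as in Appendix~\ref{app:main}. By \eqref{eq:coremax}, $\kappa\le375K/\delta$ with probability at least $1-\delta$. Assume this event and $\Omega_R$, and fix a zero $u^*$ within distance $R$ of $u^{[0]}$. We show that every $u$ with $s=\|u-u^*\|\le R$ satisfies
\begin{equation}\label{eq:contract}
\|T^2(u)-u^*\|\le(1-1/H)\,s .
\end{equation}
It suffices to prove $s^2\le\frac H2(s^2-\|T^2(u)-u^*\|^2)$, and we may assume $s>0$.

\emph{Case G.}
Both $w$ and $u^*$ lie in $S_r$ for every $r>\|e\|$. Hence $s\le(1+\kappa)\|e\|$, and the claim follows from \eqref{eq:fejer}.

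\emph{Cases S and SC with $\theta<1$.}
Take $r=s/(2+2\kappa)$ in \eqref{eq:key}. This gives $s^2\le8\gamma(1+\kappa)\D$, and the claim follows from \eqref{eq:drop}.

\emph{Case SC with $\theta=1$.}
Let $(x,y)$ and $(x',y')$ be the pairs that belong to $u$ and $T(u)$. In this paragraph a hat denotes the deviation from $(x^*,y^*)$. Put $m=\ip{\hat x}{\hat y}$, $m'=\ip{\hat x'}{\hat y'}$ and $\bar m=m+m'$. By \eqref{eq:fejer} and \eqref{eq:pairing},
\[
s^2-\|T^2(u)-u^*\|^2=4\bar m .
\]
Strong convexity gives $\|\hat x\|^2\le\Lambda m$ and $\|\hat x'\|^2\le\Lambda m'$. The function
\[
\Psi(q)=h^*(y^*+q)-h^*(y^*)-\ip{x^*}{q}
\]
is $\Lambda$-smooth, and it is a sum of nonnegative convex functions of the blocks $q_i$. We have $\nabla\Psi(\hat y)=\hat x$ and $\Psi(\hat y)\le m$, and likewise for the primed pair.

Write $\hat y=p+v$ with $p\in\C^\perp$ and $v\in\C$. Since $T(u)=u-2e$ and $e=v+\Pi^\perp\hat x$,
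\[
p-v=\hat y'+c,\qquad c=\hat x'-(2\Pi-I)\hat x .
\]
Here $\|c\|^2\le2\Lambda\bar m$. By smoothness,
\[
\Psi(p-v)\le m'+\ip{\hat x'}{c}+\tfrac\Lambda2\|c\|^2\le\tfrac32m'+2\Lambda^2\bar m .
\]

Choose $\epsilon_i\in\{-1,0,1\}$ with sum zero and at most one zero entry, and set $q_i=p_i+\epsilon_iv_i$. Then $q\in\C^\perp$ and $\|q\|\le\sqrt2\|\hat y\|<2R$. After reversing all signs if necessary, $\|q\|^2\ge\frac23\|\hat y\|^2$. Each $q_i$ lies between $p_i-v_i$ and $p_i+v_i$, so
\[
\Psi(q)\le\Psi(p+v)+\Psi(p-v)\le2(1+\Lambda^2)\bar m .
\]
Inequality \eqref{eq:growth} for $(h^*,\C^\perp)$ gives $\|q\|\le\kappa r+\Psi(q)/r$ for all $r>0$. Hence $\|q\|^2\le4\kappa\Psi(q)$. We conclude that
\[
s^2\le2\|\hat x\|^2+2\|\hat y\|^2\le\big(2\Lambda+24\kappa(1+\Lambda^2)\big)\bar m ,
\]
which proves \eqref{eq:contract} in this case too.

\emph{Conclusion.}
The zero set of $A$ is convex. By \eqref{eq:contract} it has no other point within distance $R$ of $u^*$, so $u^*$ is unique.

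Let $\eta=4\sqrt{Nn}\,\Delta$ and $s_k=\|u^{[k]}-u^*\|$. By \eqref{eq:inexact} and nonexpansiveness, $s_{k+1}\le s_k+\eta$ for all $k$, and
\[
s_{k+2}\le(1-1/H)s_k+2\eta\qquad\text{if }s_k\le R .
\]
Since $2H\eta\le R$, induction gives $s_{2j}\le R$ and $s_{2j}\le(1-1/H)^jR+2H\eta$. This proves \eqref{eq:quant}. Finally, $\|x-x^*\|\le\|u-u^*\|$ by monotonicity of $\partial h$.

\section{Proof of Corollary~\ref{cor:ppa}}\label{app:cor}

(i) In distribution, $\xi$ is the sum of an $\mathcal N(0,\sigma^2I)$ vector and an independent Gaussian vector. Condition on the latter and absorb it into $M$. The proof of Case G in Appendix~\ref{app:main} then applies without change. If the domain of $M$ is bounded, then $M$ is surjective, so a zero always exists.

(ii) As observed in \cite{HY}, the method can be written as
\[
Z(v-v^+)\in\tau\big(M(v^+)+\xi\big),\quad
Z=\begin{bmatrix}I&-\tau E^\top\\-\tau E&I\end{bmatrix}.
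\]
The eigenvalues of $Z$ lie in $[1/2,3/2]$. In the variable $u=Z^{1/2}v$, this is \eqref{eq:T} with $\theta=1/2$ for the operator $\tau Z^{-1/2}M(Z^{-1/2}\,\cdot)+\tau Z^{-1/2}\xi$. Moreover, $Z^{1/2}e/\tau\in M(v^+)+\xi$. Apply (i) with $\sigma$, $R$ and $\varepsilon$ replaced by $\sqrt{2/3}\,\tau\sigma$, $\sqrt{3/2}\,R$ and $\sqrt{2/3}\,\tau\varepsilon$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $v=(v_1,v_2)$, write $\bar v=(v_1+v_2)/2$ and $\check v=(v_1-v_2)/2$.

\emph{Case S.}
Put $\ell=R/(4\sqrt n)\ge10\sigma$ and $\alpha=\sigma/(n\ell)=4/K\le1/10$. Let $\psi$ be an even function whose derivative is continuous, with slope $\alpha$ on $[-\ell,\ell]$ and slope $1$ elsewhere. Let $f_1=f_2$ be the sum of $\psi$ over the $n$ coordinates. The coordinates then evolve separately.

In each coordinate the solution satisfies $|z^*|\le\ell+|\bar b|$ and $y^*=(\check b,-\check b)$. Hence $\|u^*\|\le\sqrt{2n}\,\ell+\|b\|\le R/2+\|b\|$. By Markov's inequality, $\Omega_R$ fails with probability at most $8n\sigma^2/R^2\le1/200$.

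In each coordinate, $\bar b$ and $\check b$ are independent $\mathcal N(0,\sigma^2/2)$ variables. Call the coordinate \emph{slow} if
\[
\frac\sigma{4n}\le|\bar b|\le\frac\sigma{2n}\quad\text{and}\quad|\check b|\le\frac\ell2 .
\]
This has probability at least $\frac{\exp(-1/4)}{2n\sqrt\pi}\cdot\frac{49}{50}\ge\frac1{5n}$. So with probability at least $1-\exp(-1/5)-1/200\ge1/6$, the event $\Omega_R$ holds and some coordinate is slow.

Fix a slow coordinate. If $\psi$ is replaced by $\alpha t^2/2$, the iteration from $u^{[0]}=0$ gives
\begin{align*}
\bar y^{[k]}&=\Big(1-\frac{2\theta\alpha}{1+\alpha}\Big)^k\frac{\bar b}{1+\alpha},\qquad
\bar x^{[k]}=\frac{\bar y^{[k]}-\bar b}{\alpha},\\
\check x^{[k]}&=-\Big(1-\frac{2\theta}{1+\alpha}\Big)^k\frac{\check b}{1+\alpha}.
\end{align*}
Then $|\bar x^{[k]}|\le|\bar b|/\alpha\le\ell/2$ and $|\check x^{[k]}|\le\ell/2$. Both nodes stay in $[-\ell,\ell]$, so these are also the iterates for $\psi$. Consequently,
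\[
\|e^{[k]}\|\ge\sqrt2\,|\bar y^{[k]}|\ge\frac\sigma{4n}\exp(-3\alpha k),
\]
and $k_\varepsilon\ge\frac K{12}\ln\frac\sigma{4n\varepsilon}$. This proves the first bound.

\emph{Case SC.}
Use $\psi^*$, which is $1$-strongly convex, in place of $\psi$. Pass to $(h^*,\C^\perp)$ by Lemma~\ref{lem:reform}, and reverse the sign of the second node's variables. This maps $\C^\perp$ to $\C$ and gives the previous example with $b=(a_1,-a_2)$.

\emph{Case G.}
Let $n=2$ and $\tau=40\sigma/R\le1$. Let $f_1,f_2$ be the indicator functions of the lines spanned by $(1,\tau)$ and $(1,-\tau)$. The graph of $\partial h_0$ consists of the points
\begin{align*}
x_1&=t_1(1,\tau),& x_2&=t_2(1,-\tau),\\
y_1&=m_1(-\tau,1),& y_2&=m_2(\tau,1).
\end{align*}
Thus $\bar x=(\bar t,\tau\check t)$, $\check x=(\check t,\tau\bar t)$, $\bar y=(-\tau\check m,\bar m)$ and $\check y=(-\tau\bar m,\check m)$. In these coordinates $w=(\bar x,\check y)$ and $e=(\bar y,\check x)$. So $A_0$ is linear and skew-symmetric. It acts as $\tau J$ on one plane and as $\tau^{-1}J$ on the orthogonal plane, where $J$ is the rotation by a right angle.

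By \eqref{eq:translate}, $u^*=\xi'-A_0^{-1}\xi$, so $\E\|u^*\|\le4\sigma/\tau=R/10$. Hence $\Omega_R$ fails with probability at most $1/10$. The initial residual vector is $e^{[0]}=(I+A_0)^{-1}(\xi-A_0\xi')$, which has law $\mathcal N(0,\sigma^2I)$ by skew-symmetry. Its component in the first plane has norm at least $\sigma$ with probability $\exp(-1/2)>0.6$.

We have $e^{[k+1]}=(I-2\theta(I+A_0)^{-1}A_0)e^{[k]}$. Each step therefore multiplies the squared norm of that component by
\[
\frac{1+(1-2\theta)^2\tau^2}{1+\tau^2}\ge\exp(-\tau^2).
\]
With probability at least $1/2$, the event $\Omega_R$ holds and $k_\varepsilon\ge2\tau^{-2}\ln(\sigma/\varepsilon)$. Since $d=4$, we have $\tau^{-2}=K^2/6400$, which proves the second bound.

\end{document}
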